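# Coexistence or Downfall? Sharp Thresholds for the Loss of Loyal Miners in the Fickle Mining Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miners of two coins with compatible proof-of-work can switch coins whenever the difficulty changes. Kwon, Kim, Shin and Kim modeled this *fickle mining* as a game. Their main theorem says that, if every profit-seeking miner is smaller than an unspecified $\varepsilon$, none of them stays loyal to the cheaper coin in a pure Nash equilibrium.

We sharpen this theorem in the same model. Let $k\le1$ be the price ratio, and let $\nu$ be the ratio of the block windows for raising and lowering the difficulty. For sufficiently small miners, the conclusion holds if and only if $k<\min\{1,\nu(1+\nu)\}$, and it then holds for all mixed equilibria. If in addition the committed faction has a fixed positive power below an explicit bound, universal fickle mining is the only correlated equilibrium.

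For pure equilibria with $\nu\ge1$ and small $k$, we also treat large miners. Without a faction, the optimal $\varepsilon$ is the root of an explicit cubic. With any faction and miners of power up to $\theta\sqrt k$, where $\theta<1$ is fixed, at most one profit-seeking miner is loyal, and its power is $k-O(k^2)$. This last statement fails for every $\theta>1$.

## I. Introduction

Bitcoin (BTC) and Bitcoin Cash (BCH) are mined with the same hardware. A miner can therefore join the cheaper coin while its difficulty is low and leave when the difficulty rises. The chain then depends on its *loyal* miners, who stay through the unprofitable periods.

Kwon et al. [1] studied a game in which each miner mines one coin, mines the other, or switches in this fickle way. A *faction* of power $c_{\tt stick}$ mines the cheaper coin regardless of profit. We call any other loyal miner *voluntary*. Their Lemma V.1 and Theorem V.2 assert that no pure Nash equilibrium has a voluntary loyal miner once all miners outside the faction are smaller than some $\varepsilon$. The theorem lists the equilibria for $c_{\tt stick}<x$ and for $c_{\tt stick}>y$, but does not determine $\varepsilon$, $x$ or $y$.

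**Small miners.** We find the exact range of parameters in which this conclusion is true. The range contains all cases with $k<1$ and $\nu\ge1$. Outside it, arbitrarily small miners can be loyal in equilibrium, so the original statement needs a correction. Inside it, loyalty does not survive even when miners randomize.

**Large miners.** For pure equilibria with $\nu\ge1$ and small $k$, we give explicit bounds. Voluntary loyalty first appears when one miner has power about $k$, and that miner then carries the coin almost alone. This remains the only exception until miners reach power about $\sqrt k$.

Our contributions are the following.

1. Small miners are never voluntarily loyal in a mixed equilibrium exactly when $k<\min\{1,\nu(1+\nu)\}$ (Theorem 1).
2. In that range, for small miners and a fixed positive faction, we determine $x$ and $y$ and construct equilibria between them. Below $x$ and above $y$, the correlated equilibrium is unique (Theorem 2).
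3. For pure equilibria with $\nu\ge1$ and small $k$, we bound voluntary loyalty among large miners (Theorem 3) and show that both scales, $k$ and $\sqrt k$, are sharp (Theorem 4).

## II. Preliminary

### A. Difficulty adjustment

A proof-of-work coin periodically resets its difficulty to match the mining power it has recently observed. A miner's revenue per unit of power is the coin's price divided by its difficulty.

### B. Fickle mining

Let loyal miners have power $b$, and let fickle miners raise the total to $h$ when they join. The difficulty then alternates between $b$ and $h$. Suppose it rises after $N_{\tt in}$ blocks and falls after $N_{\tt de}$ blocks. The easy phase lasts $N_{\tt in}b/h$ time units, and the hard phase lasts $N_{\tt de}h/b$. Fickle miners are present only in the easy phase.

## III. Related work

Meshkov et al. [2] introduced coin hopping as an attack on difficulty adjustment. Its profitability was analyzed by Grunspan and Pérez-Marco [3] and by Doger and Ulukus [4]. Goren and Spiegelman [5] studied the related strategy of periodic idling. Noda et al. [6] and Kawaguchi and Noda [7] studied the stability of adjustment algorithms when the supply of mining power is elastic.

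Spiegelman et al. [8] allowed arbitrary mining powers and proved that better responses converge when each miner picks one coin. Bissias et al. [9] proved that cautious greedy miners converge to the price-proportional allocation, and remarked that the outcome of iterated play in [1] is unclear. Neither result treats the difficulty cycle as a strategy.

The closest work is [1] itself. We take from it the model and the idea of comparing the two ways of switching to fickle mining. We know of no later sharpening of its equilibrium theorem. Excluding profiles from correlated equilibria by a weighted sum of deviation gains goes back to Nau and McCardle [10]. Our existence proof uses a potential function, as in [11].

## IV. Model

### A. Notation and assumptions

We use the game of [1]. A block of $coin_{\tt A}$ is worth $1$, and a block of $coin_{\tt B}$ is worth $k\in(0,1]$. Put $\nu=N_{\tt in}/N_{\tt de}>0$.

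The faction has power $s=c_{\tt stick}\in[0,1)$ and always mines $coin_{\tt B}$. The finitely many other miners are the *players*. Their powers $c_i>0$ sum to $1-s$, and the largest is $c_{\max}$. Each player chooses fickle mining ($\mathcal F$), $coin_{\tt A}$ only ($\mathcal A$), or $coin_{\tt B}$ only ($\mathcal B$).

The *state* is $(b,h)$, where $b$ is the loyal power including the faction, $f$ is the fickle power, and $h=b+f$. In the notation of [1], $b=r_{\mathcal B}$ and $f=r_{\mathcal F}$.

Let $\alpha$ be the positive root of $\nu\alpha^3+(1+k)\alpha=k$, a constant that already appears in [1]. Define

$$b^*=\frac{k}{1+k},\qquad W=\frac{1+\sqrt{1+\nu}}2,\qquad x=\begin{cases}k/(1+kW)&\text{if }kW\le1,\\ \alpha&\text{otherwise.}\end{cases}$$

### B. Payoff function

At a state $(b,h)$, put

$$S=\nu b^2+h^2,\quad q=\frac{h^2}{S},\quad m=b+\frac{\nu b^2f}{S}=h-qf,\quad D=1-m,\quad z=kD.$$

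Here $q$ is the share of time spent in the hard phase, and $m$ is the average power on $coin_{\tt B}$. The difficulty of $coin_{\tt A}$ is $D$, and $z$ is the break-even difficulty of $coin_{\tt B}$. The payoffs of [1, Section IV-B] simplify to

$$U_{\mathcal A}=\frac1D,\qquad U_{\mathcal F}=\frac{k\nu b}{S}+\frac qD,\qquad U_{\mathcal B}=\frac{k(\nu b+h)}{S}=\frac{km}{bh}.$$

As in [1], $U_{\mathcal A}=U_{\mathcal F}=1$ when $b=0$. A deviating player changes the state by its own power.

## V. Game analysis

### A. Equilibrium with small miners

**Definition.** A *Nash equilibrium* may be mixed unless it is called pure. A *correlated equilibrium* is a distribution on profiles under which no player gains by deviating after learning its own strategy. A *voluntary loyal miner* is a player who chooses $\mathcal B$ with positive probability.

The gains from switching to $\mathcal F$, for a $\mathcal B$-player of power $c$ and an $\mathcal A$-player of power $d$, are

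$$G_c(b,h)=U_{\mathcal F}(b-c,h)-U_{\mathcal B}(b,h),\qquad H_d(b,h)=U_{\mathcal F}(b,h+d)-U_{\mathcal A}(b,h).$$

A prime denotes evaluation at $(b-c,h)$, and a double prime denotes evaluation at $(b,h+d)$.

**Lemma 1.** *Let $b>0$ and $J=(\nu b+h)b'-fh$. Then*

$$G_c=q'\left[\frac1{D'}-\frac kh\Big(1-\frac{\nu cJ}{hS}\Big)\right],\tag{1}$$

$$H_d=\frac{\nu b}{S''D}\left[z-b-\frac{bd\,q''}{D''}\cdot\frac{f(f+d)-(1+\nu)b^2}{S}\right].\tag{2}$$

*In particular, for $0<b<1$,*

$$G_0=\frac{h(h-z)}{SD},\qquad H_0=\frac{\nu b(z-b)}{SD}.\tag{3}$$

Equation (3) describes the three zones of [1]. A sufficiently small player strictly prefers $\mathcal A$ if $z<b$, prefers $\mathcal F$ if $b<z<h$, and prefers $\mathcal B$ if $z>h$.

**Theorem 1.** *For $k\in(0,1]$ and $\nu>0$, the following are equivalent.*

1. *$k<\min\{1,\nu(1+\nu)\}$.*
2. *There is $\varepsilon=\varepsilon(k,\nu)>0$ such that, for every $s$ and all powers with $c_{\max}<\varepsilon$, no Nash equilibrium has a voluntary loyal miner.*
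3. *Statement 2 holds for pure Nash equilibria.*

Lemma 1 and Theorem 1 are proved in Appendix A.

**Example.** Let $k=1/2$, $\nu=1/10$ and $s=0$. Ten players of power $1/30$ choose $\mathcal B$, and all others choose $\mathcal A$. Each loyal player earns $1.5$. It would earn about $1.451$ with $\mathcal F$ and $1.429$ with $\mathcal A$. If the ten are made slightly larger and the others are sufficiently small, the profile is an equilibrium. The proof in [1] misses such equilibria because it tests both switches to $\mathcal F$ with the same power $c_i$.

**Location of the equilibria.** On the line $b=s>0$, the sign of $H_0$ is that of

$$Q_s(h)=S(z-s)=\big(k-(1+k)s\big)h^2-k\nu s^2h+\nu s^2(k-s).$$

**Theorem 2.** *Let $k<\min\{1,\nu(1+\nu)\}$, fix $s\in(0,1)$, and let $c_{\max}$ be sufficiently small in terms of $k,\nu,s$.*

- *(a) If $s<x$, the only correlated equilibrium is that all players choose $\mathcal F$.*
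- *(b) If $x<s<b^*$, the smaller root $h_1$ of $Q_s$ lies in $(s,1)$. There is a pure Nash equilibrium with $b=s$ and $h=h_1+o(1)$ as $c_{\max}\to0$.*
- *(c) If $s>b^*$, the only correlated equilibrium is that all players choose $\mathcal A$.*

*Moreover, let $h_0$ be a limit of $\mathbb E h$ along Nash equilibria with $c_{\max}\to0$. Then $Q_s(h_0)\le0$ if $h_0<1$, and $Q_s(h_0)\ge0$ if $h_0>s$.*

The proof is in Appendix B. The unspecified thresholds of [1, Theorem V.2] are thus, in the limit of small miners, our $x$ and $y=b^*$.

If $kW<1$, then $x<\alpha$, and for $x<s<\alpha$ both roots of $Q_s$ lie in $(s,1)$. They are equilibria for infinitesimal miners that Case 2 of [1, Theorem V.3] omits.

### B. Equilibrium with large miners

**Theorem 3.** *Let $\nu\ge1$ and $k<1$. Put*

$$\rho=\frac{c_{\max}\max\{c_{\max},k\}}{k(1-k)},$$

*assume $\rho+kW\le1$, and put $\eta=kW/(1-\rho)$. If a pure Nash equilibrium has a voluntary loyal miner of power $c$, then*

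$$\frac{k}{1+\eta}\le b\le k\qquad\text{and}\qquad s\le b-c\le k-b+\frac{k^2}{\nu}.\tag{4}$$

*Consequently, a pure Nash equilibrium has*

- *no voluntary loyal miner if $c_{\max}<k\big(\frac{1-\eta}{1+\eta}-\frac k\nu\big)$ or if $s>k\big(\frac{\eta}{1+\eta}+\frac k\nu\big)$;*
- *at most one voluntary loyal miner if $(1+\eta)(1+k/\nu)<3/2$.*

Fix $\nu\ge1$ and $\theta<1$, and let $k\to0$ with $c_{\max}\le\theta\sqrt k$. Then $\eta=O(k)$. A voluntary loyal miner is therefore unique, has power $k-O(k^2)$, and can exist only if $s=O(k^2)$.

**Theorem 4.** *Let $\nu\ge1$ and $s=0$.*

- *(a) Let $kW\le1/5$. If $c_{\max}\le\alpha$, no pure Nash equilibrium has a voluntary loyal miner. For every $c\in(\alpha,b^*)$, some game with $c_{\max}=c$ has a pure Nash equilibrium with one.*
- *(b) For each $\theta>1$ there is $\hat b\in(0,1)$ such that, for all small $k$, some game with $c_{\max}\le\theta\sqrt k$ has a pure Nash equilibrium with a voluntary loyal miner of power $\hat bk$.*
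- *(c) If $\theta^2>2\sqrt\nu$ and $k$ is small, games with $c_{\max}\le\theta\sqrt k$ can have pure Nash equilibria with arbitrarily many voluntary loyal miners.*

Both theorems are proved in Appendix C. For pure equilibria in the range of (a), the optimal $\varepsilon$ without a faction is exactly $\alpha$. The optimal $\varepsilon$ valid for all factions is $k-O(k^2)$ as $k\to0$.

### C. Dynamics

**Corollary 1.** *In the setting of Theorem 2(a), the following hold.*

1. *From any profile, all players can reach $\mathcal F$ through strictly improving moves, with each player moving at most once.*
2. *If the game is repeated and every player's average internal regret tends to zero, the fraction of rounds in which all players choose $\mathcal F$ tends to one.*

Internal regret is the largest gain, in hindsight, from replacing every use of one strategy by another [12]. The corollary is proved in Appendix B. It assumes no initial mass of fickle or automatic miners, in contrast to [1, Section VIII].

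## VI. Application to Bitcoin system

Take $k=0.05$, the December 2018 price ratio used in [1], and equal windows, $\nu=1$. Then $x\approx0.04715$, $\alpha\approx0.04752$ and $b^*\approx0.04762$. Theorems 3 and 4 give the following.

| Largest player | Faction | Voluntary loyal miners in a pure equilibrium |
|---|---|---|
| at most 4.1% | any | none |
| at most $\alpha\approx4.75\%$ | absent | none, and $\alpha$ is optimal |
| at most 20% | any | at most one |
| at most 20% | at least 1.7% | none |

For comparison, [1] puts BITMAIN, its example of a faction, at about 3%.

## VII. Discussion

### A. Maintaining loyal miners

A coin that raises its difficulty so quickly that $\nu(1+\nu)\le k$ admits strict equilibria with many small loyal miners. Our construction needs the miners of the other coin to be much smaller still.

Correlation can also sustain loyalty when $x<s<\alpha$, so Theorem 1 does not extend to all correlated equilibria. Take many equal players and profiles approximating three states:

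1. the all-$\mathcal F$ state $(s,1)$, where $\mathcal F$ is strictly best;
2. a state $(s,h)$ with $Q_s(h)<0$ and no $\mathcal B$-player, where $\mathcal A$ is strictly best;
3. a state $(b,b)$ with $s<b<b^*$, where $\mathcal B$ is strictly best.

Draw them with probabilities proportional to $1,t,t^2$, and permute the players uniformly at random. As $t\to0$, a player told $\mathcal F$, $\mathcal A$ or $\mathcal B$ becomes nearly certain of the first, second or third state, respectively. For small $t$, obeying is therefore optimal.

### B. Limitations

All results concern the periodic adjustment model of Section IV. We make no claim about per-block algorithms such as those BCH has used since November 2017. The size bounds in Theorems 1 and 2 are not explicit, and we do not know whether the threshold $\alpha$ also holds for mixed equilibria.

## VIII. Conclusion

In the fickle mining game, small profit-seeking miners give up loyalty in every Nash equilibrium exactly when $k<\min\{1,\nu(1+\nu)\}$. For pure equilibria with $\nu\ge1$ and small $k$, larger miners help little. Below the scale $\sqrt k$, the only exception is a single miner holding nearly all of the loyal power.

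## References

[1] Y. Kwon, H. Kim, J. Shin, Y. Kim. Bitcoin vs. Bitcoin Cash: Coexistence or downfall of Bitcoin Cash? IEEE S&P, 2019. arXiv:1902.11064.

[2] D. Meshkov, A. Chepurnoy, M. Jansen. Revisiting difficulty control for blockchain systems. DPM/CBT, 2017.

[3] C. Grunspan, R. Pérez-Marco. Profit lag and alternate network mining. arXiv:2010.02671.

[4] M. Doger, S. Ulukus. Incentive attacks in BTC: Short-term revenue changes and long-term efficiencies. arXiv:2511.11538.

[5] G. Goren, A. Spiegelman. Mind the mining. arXiv:1902.03899.

[6] S. Noda, K. Okumura, Y. Hashimoto. An economic analysis of difficulty adjustment algorithms in proof-of-work blockchain systems. ACM EC, 2020.

[7] K. Kawaguchi, S. Noda. Miners' reward elasticity and stability of competing proof-of-work cryptocurrencies. AEA Annual Meeting, 2023.

[8] A. Spiegelman, I. Keidar, M. Tennenholtz. Game of coins. arXiv:1805.08979.

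[9] G. Bissias, B. N. Levine, D. Thibodeau. Greedy but cautious: Conditions for miner convergence to resource allocation equilibrium. arXiv:1907.09883.

[10] R. Nau, K. McCardle. Coherent behavior in noncooperative games. J. Economic Theory 50, 1990.

[11] D. Monderer, L. Shapley. Potential games. Games and Economic Behavior 14, 1996.

[12] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 2000.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. American Statistical Association 58, 1963.

## Appendix A. Proof of Lemma 1 and Theorem 1

**Basic facts.** We have $b\le m\le h$ and $D=(1-q)(1-h)+q(1-b)$. Hence

$$1-h\le D\le1-b,\qquad \frac{1}{(1+\nu)(1-b)}\le\frac qD\le\frac1{1-b}.\tag{5}$$

Also $m=b\,\omega(h/b)$, where $\omega(t)=1+\nu(t-1)/(\nu+t^2)$. The derivative of $\omega$ has the sign of $\nu+2t-t^2$. So $\omega$ increases on $[1,2W]$ to its maximum $W$, and

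$$m\le Wb,\qquad U_{\mathcal B}\le\min\{k/b,\ kW/h\}.\tag{6}$$

From $m=h-qf$ we get, for $c>0$,

$$0<m-m'=q'\Big(c+\frac{\nu f(b^2-b'^2)}{S}\Big)\le c+f.\tag{7}$$

Finally, $z-m=(1+k)(b^*-m)$ and $S=b(\nu b+h)+fh$.

**Proof of Lemma 1.** Since $S'=S-\nu c(b+b')$, we have $(\nu b+h)S'-\nu b'S=hS-\nu cJ$. Substituting this into $G_c=k\nu b'/S'+q'/D'-k(\nu b+h)/S$ gives (1). Equation (2) follows from

$$H_d=\frac{\nu b(z-b)}{S''D}+\frac{q''(m''-m)}{DD''},\qquad m''-m=\frac{\nu b^2d\,\big((1+\nu)b^2-f(f+d)\big)}{SS''}.$$

Setting $c=d=0$ gives (3). ∎

**Lemma 2.** *Let $k<\nu(1+\nu)$. There are $\gamma>0$ and a square $N$ centered at $(b^*,b^*)$ such that, on $N$ and for all small $c,d\ge0$:*

- *$G_c\ge G_0+\gamma c$ and $H_d\ge H_0+\gamma d$;*
- *$G_0$ increases and $H_0$ decreases in each coordinate;*
- *$\nu G_0+H_0\ge0$ whenever $b\le h$.*

*Proof.* The formulas are smooth near the center, where $z=b=h$ and $q=1/(1+\nu)$. At the center and at $c=d=0$, (1) and (2) give

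$$\partial_cG_c=\frac q{D^2}\Big(\frac\nu k-\frac1{1+\nu}\Big)>0,\qquad \partial_dH_d=\frac{q(1-q)}{D^2}>0.$$

The gradient of $m$ there is $(q,1-q)$. Thus $h-z$ vanishes with positive partial derivatives, and $z-b$ vanishes with negative ones. By (3), the same holds for $G_0$ and $H_0$, respectively. Continuity of the derivatives gives the first two claims. The third follows from $\nu G_0+H_0=\nu f(h+b-z)/(SD)$. ∎

**Proof of Theorem 1, (1 ⇒ 2).** Suppose there is a sequence of games with $c_{\max}\to0$, each with an equilibrium that has a voluntary loyal miner. We pass to subsequences freely. A player *uses* a strategy if it chooses it with positive probability.

Let $i$ be a largest player using $\mathcal B$, and let $c=c_i$. If no other player uses $\mathcal A$, then $h=1$ whenever $i$ plays $\mathcal B$. This is impossible for small $c$, because

$$G_c(b,1)=k\nu\Big(\frac{b'}{S'}-\frac bS\Big)+\frac1{1-b'}-\frac kS\ge1-k-k\nu c>0.$$

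So let $j$ be a largest player other than $i$ using $\mathcal A$, and let $d=c_j$.

Draw a profile from the equilibrium and define three states from it:

- $P_1$, with $i$ forced to $\mathcal B$;
- $P_2$, with $j$ forced to $\mathcal A$;
- $(X,Y)$, with both forced.

Coordinatewise, $P_2\le(X,Y)\le P_1$, and both differences are at most $c_{\max}$. The equilibrium conditions give

$$\mathbb E\,G_c(P_1)\le0,\qquad \mathbb E\,H_d(P_2)\le0.\tag{8}$$

By (5) and (6),

$$G_c(P_1)\ge-\min\Big\{\frac1X,\frac WY\Big\}\ge-\frac1c,\qquad H_d(P_2)\ge-\frac1{1-Y}\ge-\frac1d.\tag{9}$$

Assume $(\mathbb EX,\mathbb EY)\to(b_0,h_0)$. Hoeffding's inequality [13] says that a sum of independent variables with ranges of lengths $a_l$ deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/\sum a_l^2)$. By the choice of $i$ and $j$, we have $\sum a_l^2\le c$ for $X$ and $\sum a_l^2\le d$ for $Y$. Hence, for each fixed $t>0$,

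$$\Pr(|X-b_0|>t)=o(c^2),\qquad \Pr(|Y-h_0|>t)=o(d^2).\tag{10}$$

**First step: $b_0>0$.** Suppose $b_0=0$.

Consider first the case $h_0=1$ and $d\le c$. Then $G_c(P_1)\to1-k>0$ in probability. By (9) and (10), $G_c(P_1)\ge-2W$ except on an event of probability $o(c^2)$, where it is at least $-1/c$. This contradicts (8).

In the remaining case, $h_0<1$ or $c\le d$. For $b>0$, put $R=H_d/b$. By (5) and (6), the bracket in (2) is at least $k(1-Wb)-b-d/(1-b)$. Also $S''D\le1+\nu$. So there are constants $\tau,\gamma_0>0$ such that $R\ge\gamma_0$ when $b,d\le\tau$. When $b>\tau$, we have $R\ge-U_{\mathcal A}/\tau$.

Let $\pi_l$ be the probability that player $l$ chooses $\mathcal B$. Since $H_d=0$ at $b=0$,

$$\mathbb E\,H_d(P_2)=s\,\mathbb E R(P_2)+\sum_{l\ne j}c_l\pi_l\,\mathbb E[R(P_2)\mid l\text{ plays }\mathcal B],$$

where terms of weight zero are omitted. By independence, the state in each expectation can be coupled to lie below $(X+c,Y+c)$. It also satisfies $h\le1-d$. So in each expectation $\Pr(b>\tau)=o(c^2)$ and $U_{\mathcal A}\le1/d$.

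If $c\le d$, this gives $\mathbb E[U_{\mathcal A}\mathbf 1_{b>\tau}]\to0$. If $h_0<1$, the same limit holds, because $U_{\mathcal A}\le1/(1-h)$ is bounded outside an event of probability $o(d^2)$. These estimates are uniform in $l$, so eventually every expectation on the right is positive. As $\pi_i>0$, this contradicts (8).

**Second step: $b_0=h_0=b^*$.** Since $b_0>0$, (9) and (10) show that $G_c(P_1)$ is bounded below, except on an event whose negative contribution to the mean is $o(1)$.

If $b_0=1$, then $G_c(P_1)\to\infty$ in probability by (5), contradicting (8). So $b_0<1$, and Fatou's lemma gives $G_0(b_0,h_0)\le0$. By (3),

$$h_0\le z(b_0,h_0)\le k<1.$$

Since $h_0<1$, the same argument applies to $H_d(P_2)$ and gives $z(b_0,h_0)\le b_0$. Hence $b_0=h_0=k(1-b_0)$, as claimed.

**Third step: a contradiction at coexistence.** Let $T$ be the event that $(X,Y)$ lies in the square concentric with $N$ of half the side length. On $T$, the states $P_1$ and $P_2$ eventually lie in $N$, and Lemma 2 gives

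$$\nu G_c(P_1)+H_d(P_2)\ge(\nu G_0+H_0)(X,Y)+\gamma(\nu c+d)\ge\gamma(\nu c+d).$$

The complement of $T$ has probability $o(c^2+d^2)$. By (9), the expectation of the left side over this complement is at least

$$-O(1)\Pr(T^c)-\frac\nu c\Pr\Big(X<\frac{b^*}2\Big)-\frac1d\Pr\Big(Y>\frac{1+b^*}2\Big)=-o(c+d).$$

The full expectation is therefore eventually positive, contradicting (8).

**(2 ⇒ 3)** is immediate.

**(3 ⇒ 1).** We give counterexamples with $s=0$ and arbitrarily small $c_{\max}$.

Suppose $k=1$. Let one player of power $c<\alpha$ choose $\mathcal B$, and let all others choose $\mathcal F$. The loyal player earns $(\nu c+1)/(\nu c^2+1)>1$, while either deviation pays $1$. At the state $(c,1)$ we have $b<z<h$, because $Q_c(1)=k-(1+k)c-\nu c^3>0$. So the other players strictly prefer $\mathcal F$ if they are sufficiently small.

Suppose $k\ge\nu(1+\nu)$, so that $\nu<1$. Let $n$ players of power $c=b/n$ choose $\mathcal B$, and let all others choose $\mathcal A$. First take $b=b^*$, and put $u=1-1/n$. A loyal player loses by moving to $\mathcal A$, since $1/(1-b^*+c)<k/b^*$. In (1) we have $J/S=u$, $1/q'=1+\nu u^2$ and $D'=(1-b^*)(1+kq'(1-u))$. So $G_c<0$ is equivalent to

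$$\nu u(1+\nu u^2)+\nu uk(1-u)<k.$$

This holds because the first term is at most $uk$ and the second is less than $(1-u)k$.

Both strict preferences persist when $b$ is slightly larger than $b^*$. Then $z<b$, so the other players strictly prefer $\mathcal A$ if they are sufficiently small. ∎

## Appendix B. Proof of Theorem 2 and Corollary 1

**Lemma 3.** *The least value of $b$ among states with $z\le b$ is $x$. Moreover $x\le\alpha<b^*$, and $x<\alpha$ if $kW<1$.*

*Proof.* The condition $z\le b$ means $b\ge k/(1+k\omega(h/b))$. It implies $b\ge k/(1+kW)$, with equality only at $h=2Wb$. That point is a state exactly when $kW\le1$, and it has $h<1$ when $kW<1$.

On the line $h=1$, the condition is $b\ge\alpha$. If $kW>1$ and $z\le b$, then $h/b\le1/b<2W$. So $z(b,1)\le z(b,h)\le b$, which gives $b\ge\alpha$. Finally, $\alpha<b^*$ follows from the cubic. ∎

**Lemma 4.** *Let $k<1$ and $0<s<x$. Put $g(b)=1-s/b$ and $\lambda=kg(b^*)/\nu$. At every state with $s\le b<1$,*

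$$\Phi:=(b-s)G_0+\lambda(1-h)H_0\ge0,$$

*with equality only at $(b^*,b^*)$ and $(s,1)$.*

*Proof.* By (3), $\Phi$ has the sign of

$$g(b)\,h(h-z)+g(b^*)\,k(1-h)(z-b).$$

Note that $h>k(1-h)$ exactly when $h>b^*$.

*Case 1: $b\le z\le h$.* Both terms are nonnegative. Lemma 3 excludes $z=b=s$, and $k<1$ excludes $z=h=1$. So both terms vanish only at the two stated points.

*Case 2: $z>h$.* Then $z>m$, so $b\le m<b^*$ and $g(b)<g(b^*)$. It suffices to show that

$$k(1-h)(z-b)-h(z-h)\ge0.$$

This is clear if $h\le b^*$. If $h>b^*$, the left side decreases in $z$, so we may replace $z$ by its upper bound $k(1-b)$. The result is affine in $b$. It equals $(h-k)^2+k(1-k)h\ge0$ at $b=0$, and $h(h-b^*)>0$ at $b=b^*$.

*Case 3: $z<b$.* Then $z<m$, so $h\ge m>b^*$ and $h>k(1-h)$. It suffices to show that $g(b^*)(b-z)\le g(b)(h-z)$. This is clear if $b\ge b^*$.

Otherwise, put $b_1=k/(1+km/b)$. Then $b-z=k(b-b_1)/b_1$, so $b_1<b$. Scaling the state by $b_1/b$ preserves $m/b$ and yields a state with loyal power $b_1$ and $z=b_1$. Lemma 3 gives $b_1\ge x>s$. Since $(b^*-s)/(b-s)$ increases in $s$,

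$$\frac{g(b^*)}{g(b)}(b-z)\le\frac b{b^*}\cdot\frac{b^*-b_1}{b-b_1}\cdot\frac{k(b-b_1)}{b_1}=k(m-b)\le f<h-z.\qquad∎$$

**Proof of Theorem 2(a).** For a pure profile $\sigma$ with state $(b,h)$, put

$$\Psi(\sigma)=\sum_{\sigma_l=\mathcal B}c_lG_{c_l}(b,h)+\lambda\sum_{\sigma_l=\mathcal A}c_lH_{c_l}(b,h).$$

We claim that, for small $c_{\max}$, $\Psi(\sigma)>0$ unless all players choose $\mathcal F$. We check four regions.

- Near $(b^*,b^*)$, Lemmas 2 and 4 give $\Psi>\Phi\ge0$.
- At $(s,1)$ we have $b<z<h$. So near this point every summand is positive.
- Near $(1,1)$, the second sum is at least $-(1-h)/D\ge-1$. By (5), the first sum tends to infinity as $b\to1$ and $c_{\max}\to0$.
- Outside fixed open neighborhoods of these three points, $\Phi$ has a positive minimum by compactness. There $\Psi-\Phi\to0$ uniformly as $c_{\max}\to0$.

In a correlated equilibrium, $\mathbb E[\mathbf 1_{\sigma_l=\mathcal B}G_{c_l}]\le0$ and $\mathbb E[\mathbf 1_{\sigma_l=\mathcal A}H_{c_l}]\le0$ for every $l$. Thus $\mathbb E\Psi\le0$, and all players choose $\mathcal F$ with probability one. Every finite game has a correlated equilibrium, so this profile is one.

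**Proof of (b).** Take a state $(x,h_x)$ with $z\le x$. Since $z\le m$ there, $h_x\ge m\ge b^*>s$. By (7), $z(s,h_x)<z(x,h_x)<s$, so $Q_s(h_x)<0$. Also $Q_s(s)>0$, and $Q_s$ is a convex quadratic. Hence its smaller root $h_1$ is simple and lies in $(s,1)$.

By the implicit function theorem, there is a function $\xi(d)\to h_1$ such that, for small $d$ and all $h$ in a fixed neighborhood of $h_1$, the gain $H_d(s,h)$ has the sign of $\xi(d)-h$. For a set $M$ of players, put $h_M=s+\sum_{l\in M}c_l$. Choose $M$ to maximize

$$\sum_{l\in M}c_l\Big(\xi(c_l)+\frac{c_l}2\Big)-\frac{h_M^2}2.$$

Adding a player $j$ changes this expression by $c_j(\xi(c_j)-h_M)$. Therefore $h_M\ge\xi(c_j)$ for $j\notin M$, and $h_M-c_l\le\xi(c_l)$ for $l\in M$. Since $s<h_1<1$, both $M$ and its complement are nonempty for small $c_{\max}$. It follows that $h_M\to h_1$.

Let $M$ choose $\mathcal F$ and the rest choose $\mathcal A$. The two inequalities exclude profitable moves between these strategies. Strategy $\mathcal B$ is strictly worse, because $z=s<h_1$ at the limit state.

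**Proof of (c).** At all states with $b\ge s>b^*$, we have $U_{\mathcal B}\le k/s<1/(1-s)\le U_{\mathcal A}$. So $\mathcal B$ is strictly dominated. On the line $b=s$ we have $z\le k(1-s)<s$, so $H_d<0$ for all small $d$. Hence $\mathcal F$ is strictly dominated once $\mathcal B$ is removed.

**Proof of the last statement.** By Theorem 1, $b=s$. The variance of $h$ is at most $c_{\max}$, and the payoffs are uniformly continuous on the line $b=s$. If $h_0<1$, some player uses $\mathcal A$, so $H_0(s,h_0)\le0$. If $h_0>s$, some player uses $\mathcal F$, so $H_0(s,h_0)\ge0$. ∎

**Proof of Corollary 1.** If $\Psi(\sigma)>0$, some player gains strictly by moving to $\mathcal F$. Repeating this proves the first part.

The time average of $\Psi$ is at most a fixed nonnegative combination of the average internal regrets. Moreover, $\Psi$ vanishes at the all-$\mathcal F$ profile and has a positive minimum over the finitely many other profiles. This proves the second part. ∎

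## Appendix C. Proof of Theorems 3 and 4

**Proof of Theorem 3.**

**First step: the loyal player does not move to $\mathcal A$.** That move pays at least $1$, so $U_{\mathcal B}\ge1$. Using $S=b(\nu b+h)+fh$, we get

$$S\le k(\nu b+h),\qquad fh\le(k-b)(\nu b+h),\qquad \frac{fh}{S}\le1-\frac bk.\tag{11}$$

In particular, $b\le k$. By (6), $h\le kW<1$. So some player, say of power $d$, chooses $\mathcal A$.

**Second step: that player does not move to $\mathcal F$.** We have $b(f+d)\le h\max\{b,d\}$. Hence $H_d\le0$, (2) and (5) give

$$z-b\le\frac{d}{1-b}\cdot\frac{f\,b(f+d)}{S}\le\rho k\,\frac{fh}{S}.\tag{12}$$

By (11), the right side is at most $\rho(k-b)$. Thus $(1-\rho)(k-b)\le km\le kWb$, which is $b\ge k/(1+\eta)$.

Since $\eta\le1$ and $\nu\ge1$, we have $S\ge2bh\ge kh$. So (12) also gives $z-b\le\rho f\le(1-k)f$. Together with (7),

$$z'=z+k(m-m')\le h+kc.\tag{13}$$

**Third step: the loyal player does not move to $\mathcal F$.** By (1), $G_c\le0$ means $h\le z'\big(1-\nu cJ/(hS)\big)$. If $J>0$, then $z'>h$, and so $h\le z'-\nu cJ/S$. With (13), this gives $\nu J\le kS$, which also holds when $J\le0$. By (11),

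$$(\nu b+h)\,b'=J+fh\le(\nu b+h)\Big(\frac{k^2}{\nu}+k-b\Big).$$

This proves (4).

Substituting $b\ge k/(1+\eta)$ into $c\ge2b-k-k^2/\nu$ and $s\le k-b+k^2/\nu$ gives the first consequence. If $(1+\eta)(1+k/\nu)<3/2$, every voluntary loyal miner has $c>b/2$, so there is at most one. ∎

**Proof of Theorem 4(a).** For $0<b<k$, let $\bar h$ be the positive root of $h(h-k)=\nu b(k-b)$. Then $U_{\mathcal B}(b,h)-1$ has the sign of $\bar h-h$, and (6) gives $k<\bar h\le kW<1$.

Put $r=(k-b)/b$. Since $km=b\bar h$ at $(b,\bar h)$, we have $z(b,\bar h)-b=b(r-\bar h)$. The sign of $r-\bar h$ is that of

$$r(r-k)-\nu b(k-b)=\frac rb\big(k-(1+k)b-\nu b^3\big).$$

Therefore

$$z(b,\bar h)-b\ \text{ has the sign of }\ \alpha-b.\tag{14}$$

Suppose $c_{\max}\le\alpha$ and a pure equilibrium has a voluntary loyal miner. Since $W>6/5$, we have $k<1/6$, $\rho\le1/5$ and $\eta\le1/4$. By Theorem 3 this miner is unique, so $4k/5\le b\le\alpha$.

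By (11), $5fh\le S$, that is, $4f^2+3bf\le(1+\nu)b^2$. Some player chooses $\mathcal A$, and its power satisfies $d\le k\le5b/4$. Hence $f(f+d)<(1+\nu)b^2$, and $H_d\le0$ forces $z<b$ by (2).

On the other hand, $h\le\bar h\le kW\le2Wb$. The monotonicity of $\omega$ and (14) give $z(b,h)\ge z(b,\bar h)\ge b$, a contradiction.

Now let $c\in(\alpha,b^*)$, and let one player of power $c$ choose $\mathcal B$. Treat it as a faction. By Theorem 2(b), sufficiently small other players have an equilibrium with $h$ close to the smaller root $h_1$ of $Q_c$. By (14), $Q_c(\bar h)<0$, so $h_1<\bar h$. The loyal player therefore earns more than $1$, while either deviation pays $1$.

**Proof of (b) and (c).** Fix $0<\hat b<1$ and $\hat h>\hat b$. Put $\hat f=\hat h-\hat b$ and $\hat S=\nu\hat b^2+\hat h^2$. Let the loyal power be $k\hat b$, and let one player of power $k\hat f$ choose $\mathcal F$. Split the remaining power equally among $\lceil1/(\theta\sqrt k)\rceil$ players who choose $\mathcal A$. Their power $d$ satisfies $d\le\theta\sqrt k$, and $d^2/k\to\theta^2$ as $k\to0$.

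An $\mathcal A$-player moving to $\mathcal B$ would earn at most $k/d\to0$. For a move to $\mathcal F$, the bracket in (2), divided by $k$, tends to $1-\hat b-\theta^2\hat b\hat f/\hat S$.

The fickle player's payoff tends to $1+\nu\hat b(1-\hat b)/\hat S>1$. It would earn $1+o(1)$ with $\mathcal A$ and $1/\hat h$ with $\mathcal B$.

So, for small $k$, none of these players deviates if

$$\theta^2>\frac{(1-\hat b)\hat S}{\hat b\hat f}\qquad\text{and}\qquad\frac1{\hat h}<1+\frac{\nu\hat b(1-\hat b)}{\hat S}.\tag{15}$$

For (b), take $t\in(1,\theta^2)$ and $\hat h=t\hat b$. At $\hat b=(\nu+t)/(\nu+t^2)<1$, the first fraction in (15) equals $t$, while $\hat h>1$ and $U_{\mathcal B}=1$. Decreasing $\hat b$ slightly preserves (15) and makes $U_{\mathcal B}>1$. Give all the loyal power to one player, whose deviations then pay $1$.

For (c), choose $\hat b<1$ with $\nu\hat b+1/\hat b<\theta^2$. Then (15) holds at $\hat h=1$, and hence for some $\hat h<1$. For small $k$ we have $z>h$, so sufficiently small players strictly prefer $\mathcal B$. The loyal power can therefore be split equally among any sufficiently large number of players. ∎
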